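# POLYNOMIAL TIME RANDOMIZED DIRECT SEARCH FOR CONVEX PROGRAMS WITH AN UNKNOWN WELL CONDITIONED TWIST OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized direct search barrier method is described for constrained problems which become convex after an unknown change of variables, or twist. The objective and constraints may be nonsmooth, and only their values are used. The twist may be an invertible polynomial map of degree $d$, or more generally an invertible analytic map whose terms each involve at most $d$ variables. The method is given a Slater point, bounds on the function values, and a bound $\kappa$ on the size and conditioning of the twist. With high probability it finds a strictly feasible point whose value is within $\epsilon$ of the global minimum. For fixed $d$, the numbers of function evaluations and real arithmetic operations are polynomial in the dimension, $\kappa$ and $\log(1/\epsilon)$.

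*2020 Mathematics Subject Classification.* Primary: 90C56; Secondary: 90C26, 60J22.

*Key words and phrases.* Derivative free, hidden convexity, direct search, complexity, random walks.

## 1. Introduction.

This paper shows that a convex program remains solvable in polynomial time after its variables have been distorted by an unknown, well conditioned polynomial map of fixed degree. The problem is

$$\min f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q, \tag{1}$$

where $x\in\mathbb R^n$ and the functions are black boxes which return values only. There is an invertible map $\Phi$, called the twist, such that $f$ and all $c_i$ are convex functions of $\Phi(x)$. The method cannot evaluate $\Phi$.

The question comes from Price's Nelder Mead barrier method [16]. Its convergence theory is asymptotic and needs strict differentiability at limit points. Nevertheless it solves many nonsmooth test problems in which a random cubic map has been applied to destroy convexity. Those problems also have nonconvex conical constraints, which are not treated here. We ask how much difficulty the cubic map itself can add.

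Without a twist, $\mathrm{poly}(n,\log(1/\epsilon))$ function values suffice for accuracy $\epsilon$ [12, 17]. Such methods rely on the fact that a linear change of variables makes any convex level set round. A twisted level set can be a thin curved valley, which no linear map straightens. For example, the part of the unit disc where $|x_2-x_1^2|\le\epsilon$ contains no segment longer than $O(\sqrt\epsilon)$.

Twisted problems are studied under the name of hidden convexity. Fatkhullin, He and Hu [5] proved global convergence rates for subgradient methods. Fatkhullin, He, Lan and Wolf [6] need $\tilde O(\epsilon^{-3})$ subgradients for nonsmooth constrained problems, and $\tilde O(\epsilon^{-2})$ is reported in [20] for unconstrained problems with smooth twists. These results allow more general twists than ours, but their cost is exponential in the number of correct digits. Logarithmic dependence on $1/\epsilon$ is known for some geodesically convex problems [3, 19], where the geometry is supplied to the algorithm.

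The main result here, Theorem 4.6, bounds both the evaluations and the arithmetic by

$$\kappa^6(nL)^{O(d)}.$$

Here $\kappa$ bounds the size, inverse Jacobian and inverse radius of analyticity of $\Phi$, and $d$ bounds the number of variables in each term of $\Phi$. The quantity $L$ is logarithmic in $1/\epsilon$ and the other data. Cubic twists have $d=3$. I know of no earlier polynomial time bound for this problem, even for quadratic twists. The method is randomized, works in real arithmetic, and has large exponents.

The twist is never identified. Instead, a short list of points from a level set is used to fit curved coordinates in which a random walk moves. The main step of the proof shows that this walk either mixes quickly or soon finds a point which improves the list. Only polynomially many improvements are possible.

Several ingredients are borrowed. Optimization by sampling shrinking sets follows [2], and learned polynomial maps are used to speed up random walks in [14]. The test for a new point is an empirical Christoffel function [10], and the determinant doubling argument is as in [1]. Lemma 4.2 adapts Gaussian estimates of Kane [8] and of Kelley and Meka [9] to convex bodies.

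Section 2 gives the barrier framework and Section 3 its sub-algorithm. Convergence is proved in Section 4. Section 5 deals with the arithmetic, and Section 6 concludes.

## 2. The Barrier Algorithm.

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb B(z,r)$ is a closed real ball. The letter $C$ denotes absolute constants which may change from line to line.

The constraints are defined on an open set $U$. Put $c=\max_i c_i$ and

$$\Omega=\{x\in U: c(x)<0\},\qquad f^*=\inf_\Omega f.$$

The objective need only be defined on $\Omega$.

**Assumption 1.** *There is a homeomorphism $\Phi$ of $U$ onto an open convex subset of $\mathbb R^n$, and there are known numbers $\kappa\ge1$ and $1\le d\le n$, such that:*

*(a) each $c_i\circ\Phi^{-1}$ is convex on $\Phi(U)$, and $f\circ\Phi^{-1}$ is convex on $\Phi(\Omega)$;*

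*(b) for each $z\in\Omega$ we have $\mathbb B(z,1/\kappa)\subset U$, the map $\Phi$ extends holomorphically to the corresponding complex ball with $|\Phi|\le\kappa$, and $\|D\Phi(z)^{-1}\|\le\kappa$; and*

*(c) each monomial in the Taylor series of $\Phi$ at each $z\in\Omega$ involves at most $d$ variables.*

Part (c) holds for polynomials of degree $d$, and for sums of arbitrary analytic functions of $d$ variables each.

**Assumption 2.** *Numbers $0<\gamma\le\Gamma$ and a point $z_0\in U$ are known such that $c(z_0)\le-\gamma$, $|f|\le\Gamma$ on $\Omega$, and $c\le\Gamma$ on $U$.*

### 2.1. The Barrier Method.

Fix an accuracy $\epsilon\in(0,\Gamma]$ and a failure probability $\alpha\in(0,1)$. One value $w=\gamma\epsilon/(8\Gamma)$ of the barrier parameter is used, with

$$B(x)=\begin{cases}\max\{f(x),\;3\Gamma+4\Gamma c(x)/w\}&x\in\Omega,\\ 3\Gamma+4\Gamma c(x)/w& x\in U\setminus\Omega.\end{cases}$$

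Where $c\le-w$ we have $B=f$. Where $c>-w/2$ we have $B=3\Gamma+4\Gamma c/w$. Hence $B\circ\Phi^{-1}$ is locally convex, and so convex, on $\Phi(U)$. Its values lie in $[-\Gamma,\Delta-\Gamma]$, where $\Delta=4\Gamma+4\Gamma^2/w$. If $B(x)\le\Gamma$, then $x\in\Omega$ and $f(x)\le B(x)$.

Let $X=\mathbb B(0,1)$ and

$$h=\frac{10^{-6}}{\kappa^4n^5},\qquad t_*=\frac h{2\kappa^2},\qquad \tau=\frac{t_*\epsilon}{8\Delta},\qquad m_{\max}=\left\lceil\frac{\ln(8\Gamma/\epsilon)}{t_*}\right\rceil .$$

**Algorithm 1. The barrier framework.** For $m=1,\dots,m_{\max}$:

1. Define $\tilde F(x)=(B(z_{m-1}+hx)+\Gamma)/\Delta$ on $X$.
2. Apply Algorithm 3 to $\tilde F$ with accuracy $\tau$, independently $\lceil\log_2(m_{\max}/\alpha)\rceil$ times.
3. Let $z_m$ have the least $B$ value among $z_{m-1}$ and the points evaluated in step 2.

Since $B(z_m)\le B(z_0)=f(z_0)\le\Gamma$, every $z_m$ lies in $\Omega$.

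### 2.2. Standard Form.

Put $\beta=1/(1000n)$.

**Definition 2.1.** A function $F$ on $X$ is in *standard form* if $F=g\circ\varphi$, where $g:\mathbb B(0,3)\to[0,1]$ is convex and

$$\varphi(x)=x+\Theta v(x),\qquad\|\Theta\|_F\le\beta .$$

The real matrix $\Theta$ and the function $g$ are unknown. The vector function $v$ is known. It is holomorphic with $|v|\le1$ on the complex ball $|x|\le10$, and real at real points.

**Proposition 1.** *Let $k\ge2$, and let $v$ list the monomials $(x/20)^\lambda$ of degrees $2,\dots,k$ which involve at most $d$ variables. Then each $\tilde F$ in Algorithm 1 is uniformly within $2^{-k}$ of a function in standard form with this $v$.*

*Proof.* With $z=z_{m-1}$, write

$$\tilde\varphi(x)=h^{-1}D\Phi(z)^{-1}\big(\Phi(z+hx)-\Phi(z)\big)=x+\sum_{|\lambda|\ge2}b_\lambda x^\lambda ,$$

where $|\lambda|$ is the degree. Cauchy's estimate on the polydisc of radius $1/(\kappa\sqrt n)$ gives $|b_\lambda|\le\kappa^2h^{-1}(h\kappa\sqrt n)^{|\lambda|}$. There are at most $n^j$ monomials of degree $j$, so

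$$\sum_\lambda20^{|\lambda|}|b_\lambda|\le\kappa^2h^{-1}\sum_{j\ge2}(20h\kappa n^2)^j\le800\kappa^4n^4h\le\beta .$$

Hence the truncation $\varphi$ of $\tilde\varphi$ at degree $k$ has the required form, and $|\varphi-\tilde\varphi|\le2^{-k}$ on $X$. Also $|v|^2\le\sum_{j\ge2}4^{-j}<1$ for $|x|\le10$.

The map $\tilde\varphi$ is within $\beta$ of the identity on $\mathbb B(0,10)$, so its image contains $\mathbb B(0,3)$ by Brouwer's theorem. Thus $\tilde F=g\circ\tilde\varphi$ with $g:\mathbb B(0,3)\to[0,1]$ convex. Such a $g$ is 1-Lipschitz on $\mathbb B(0,2)$, which gives the result. □

The value of $k$ is chosen in the proof of Theorem 4.6. Until then $F$ is any function in standard form, $F^*=\min_XF$, and $0<\tau\le1/2$.

Cauchy's estimates give $\|Dv\|,\|D^2v\|\le1$ for $|x|\le8$. By the contraction principle, $\varphi$ has a holomorphic inverse $\psi$ on the complex ball $|y|\le7$, with $|\psi(y)-y|\le\beta$. For $|y|\le2$ it follows that $\|D\psi-I\|,\|D^2\psi\|\le\beta$, so $|\psi|^2$ is convex on $\mathbb B(0,2)$. Therefore $\varphi(X)$ is convex, which is an instance of Polyak's principle [15]. Moreover

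$$\mathbb B(0,1-\beta)\subset\varphi(X)\subset\mathbb B(0,1+\beta),\qquad 0.99\le\det D\varphi\le1.01\ \text{ on }X. \tag{2}$$

Let $K(t)=\{x\in X:F(x)\le t\}$, and let $y^*$ minimize $g$ over $\varphi(X)$. Each $\varphi(K(t))$ is convex, and for $F^*<t'\le t<\infty$,

$$y^*+\frac{t'-F^*}{t-F^*}\big(\varphi(K(t))-y^*\big)\subset\varphi(K(t')).$$

Also $K(F^*+1)=X$. These facts and (2) show that, for $t\ge F^*+\tau$,

$$\varphi(K(t))\text{ contains a ball of radius }\tau/2,\qquad \operatorname{vol}K(t)\ge\tfrac12\tau^n\operatorname{vol}X. \tag{3}$$

Comparing the levels $t+2\zeta$ and $t-3\zeta$ in the same way gives, for such $t$ and $0<\zeta\le\tau/5$,

$$\operatorname{vol}\{x\in X:|F(x)-t|\le2\zeta\}\le(10n\zeta/\tau)\operatorname{vol}X . \tag{4}$$

## 3. The Curved Walk Sub-algorithm.

### 3.1. Novel Points.

Let $V(x)=(1,x,v(x))$, a column vector of length $N$, and put

$$s=\lceil N\log_2(1/\tau)\rceil\ge N\ge n+1 .$$

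Given a level set $K=K(t)$ and a finite list $\mathcal S\subset K$, define

$$\Sigma=\tau^2I+\sum_{x\in\mathcal S}V(x)V(x)^T,\qquad H=\{x\in K:V(x)^T\Sigma^{-1}V(x)>1\}.$$

Points of $H$ are called *novel*. Every list is built from the empty list by adding one novel point at a time.

**Proposition 2.** *Every list has at most $9s^2$ points.*

*Proof.* Each addition at least doubles $\det\Sigma$, and $|V|^2\le3$ on $X$. A list of $m\ge1$ points therefore satisfies $2^m\le(4m/\tau^2)^N$. Hence $m\le4s+s\log_2m\le4s+1.1s\sqrt m$, and so $\sqrt m\le3s$. □

### 3.2. Curved Steps.

The walk has a parameter $M\ge25s^2$, and its step size is $\sigma=1/(24nM^7)$. At $x\in K$ define

$$G_x=DV(x)^T\Sigma^{-1}DV(x),\qquad E_x=\{\xi\in\mathbb R^n:\xi^TG_x\xi\le\sigma^2\}.$$

Since $M^{-2}I\preceq G_x\preceq2\tau^{-2}I$,

$$\mathbb B(0,\sigma\tau/2)\subset E_x\subset\mathbb B(0,1). \tag{5}$$

For a matrix $\Xi$ of the same shape as $\Theta$, consider the curved coordinates

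$$\chi_x(x')=x'-x+\Xi\big(v(x')-v(x)-Dv(x)(x'-x)\big)=Z(\Xi)V(x'),$$

where

$$Z(\Xi)=[\,-x-\Xi v(x)+\Xi Dv(x)x,\ \ I-\Xi Dv(x),\ \ \Xi\,].$$

The matrix $\Xi$ is chosen by minimizing the strictly convex quadratic

$$\frac{\|\Xi\|_F^2}{4\beta^2}+\frac{\operatorname{tr}\big(G_xZ(\Xi)\Sigma Z(\Xi)^T\big)}{M^4}. \tag{6}$$

If the minimizer has $\|\Xi\|_F>3\beta$, it is replaced by zero.

In either case $\|D\chi_x-I\|\le6\beta$ on $\mathbb B(0,8)$. So each $\xi\in E_x$ has a unique preimage in that ball, and this preimage lies in $\mathbb B(x,2)$. If $\xi$ is uniform on $E_x$, the preimage has density

$$p(x,x')=\frac{\det D\chi_x(x')}{\operatorname{vol}E_x}\,\mathbf 1\{\chi_x(x')\in E_x\},\qquad x'\in\mathbb B(0,8).$$

**Algorithm 2. One step of the walk from $x\in K$.**

1. With probability $1/2$ remain at $x$ and stop.
2. Draw $\xi$ uniformly from $E_x$ and put $x'=\chi_x^{-1}(\xi)$.
3. If $x'\in K$, move to $x'$ with probability $\min\{1,p(x',x)/p(x,x')\}$. In all other cases remain at $x$.

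This is a lazy Metropolis chain. Its transition operator $Q$ is reversible for the uniform distribution $\pi$ on $K$, and has spectrum in $[0,1]$.

### 3.3. Lowering the Level.

The sub-algorithm builds a sequence of samplers, each of which calls the preceding one. Every call uses fresh random numbers. Put $R=200s+1$. The parameters $M$ and $T$ are fixed in (11), and both are at most $s^C$.

**Algorithm 3. The sub-algorithm.** Let $K_0=X$, and let sampler 0 return a uniform point of $X$. For $j=0,\dots,2s-1$:

1. Set $\mathcal S=\emptyset$. A *trial* calls sampler $j$ and takes $T$ steps of the walk on $K_j$. If the trial meets a novel point, including its starting point, the first such point is added to $\mathcal S$ and the trial ends. Perform trials until $R$ in succession add nothing. Let $Q_j$ be the walk for the final list.
2. Call sampler $j$ a further $R$ times. Let $t_{j+1}$ be the median of the resulting $F$ values, attained at $\hat x_{j+1}$. Put $K_{j+1}=K(t_{j+1})$.
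3. Define sampler $j+1$ as follows. It calls sampler $j$, then applies blocks of $T$ steps of $Q_j$ until the current point lies in $K_{j+1}$, and returns that point. If $R$ blocks do not suffice, it returns $\hat x_{j+1}$.

Finally, return the best point evaluated.

By Proposition 2, each stage has at most $(9s^2+1)R$ trials. A sampler call takes at most $2sRT$ steps. Hence Algorithm 3 always halts within $s^C$ steps and evaluations, whatever function it is applied to. It uses function values only by comparing them.

## 4. Convergence Results.

In subsections 4.1–4.4 a level set $K=K(t)$ with $t\ge F^*+\tau$ and a list $\mathcal S\subset K$ are fixed.

### 4.1. Hidden Coordinates.

By John's theorem [7],

$$\varphi(K)=y_0+A\tilde K,\qquad\text{where}\quad \mathbb B(0,1)\subset\tilde K\subset\mathbb B(0,n).$$

From (2) and (3), $\|A\|\le1+\beta$ and $\|A^{-1}\|\le2n/\tau$. The analysis, but not the algorithm, uses the coordinates

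$$\omega(x)=A^{-1}(\varphi(x)-y_0),\qquad x(\omega)=\psi(y_0+A\omega).$$

Points of $K$ and $\tilde K$ are identified in this way. Let $\tilde\pi$ be uniform on $\tilde K$. By (2), each of $\pi$ and $\tilde\pi$ is at most twice the other. Put

$$J_x=A^{-1}D\varphi(x),\qquad P(\omega)=\Sigma^{-1/2}V(x(\omega)),\qquad W_x=A^{-1}[\,-\varphi(x),\ I,\ \Theta\,].$$

Then $\omega\in\tilde K$ is novel exactly when $|P(\omega)|>1$, and

$$\xi^TG_x\xi=|DP(\omega(x))J_x\xi|^2. \tag{7}$$

**Lemma 4.1.** *(a) For $x\in K$, $\|W_x\Sigma^{1/2}\|_F\le M$.*

*(b) For $\omega\in\tilde K$ and $\xi\in\mathbb R^n$, $|\xi|\le M|DP(\omega)\xi|$.*

*(c) There is a real polynomial map $\tilde P$ of degree at most $D=\lceil\log_2(9/\tau)\rceil$ such that $|P-\tilde P|\le1$ at all complex points within distance 1 of $\tilde K$.*

*Proof.* We have $W_xV(x')=\omega(x')-\omega(x)$, which has norm at most $2n$ for $x'\in K$. Therefore

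$$\|W_x\Sigma^{1/2}\|_F^2=\tau^2\|W_x\|_F^2+\sum_{x'\in\mathcal S}|W_xV(x')|^2\le4n^2(n+2+9s^2)\le M^2 .$$

Differentiating $W_x\Sigma^{1/2}P(\omega)=\omega-\omega(x)$ gives $W_x\Sigma^{1/2}DP=I$, and (b) follows.

For (c), $|V\circ\psi|\le9$ on $|y|\le7$. So the Taylor polynomial of $V\circ\psi$ of degree $D$ at the origin has error at most $9\cdot2^{-D}\le\tau$ on $|y|\le7/2$. That ball contains $y_0+A\omega$ for the stated $\omega$, and $\|\Sigma^{-1/2}\|\le1/\tau$. □

### 4.2. Regular Points.

The coefficients of $\tilde P$ may be huge. Even so, $|\tilde P|$ cannot grow quickly near a typical point. For $0<\rho\le1$, call $\omega$ *$\rho$-regular* if $\mathbb B(\omega,\rho)\subset\tilde K$ and

$$|\tilde P(\omega+z)|\le3|\tilde P(\omega)|\quad\text{for all complex }|z|\le\rho.$$

**Lemma 4.2.** *The points which are not $\rho$-regular have $\tilde\pi$-measure at most $9n^3D^3\rho$.*

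*Proof.* Let $\Lambda=1/(\sqrt n\rho)$. If $a$ is a nonzero scalar polynomial of degree at most $D$ in one variable, then $a'/a$ is the sum of $1/(t-t_i)$ over its roots $t_i$. Hence $|a'|>\Lambda|a|/4$ only within $4D/\Lambda$ of a root, which is a set of length at most $8D^2/\Lambda$.

Now let $a$ be vector valued, and let $b$ be a standard Gaussian vector. At any fixed $t$, the inequalities $|b^Ta'|\ge|a'|/2$ and $|b^Ta|\le2|a|$ hold together with probability at least $1/2$. By Fubini's theorem, the set where $|a'|>\Lambda|a|$ has length at most $16D^2/\Lambda$.

Since $\tilde K$ contains the unit ball, its surface area is at most $n\operatorname{vol}\tilde K$. Each coordinate projection has at most half this area. Integrating over lines parallel to the $i$th axis gives

$$\tilde\pi\big(|\partial_ia|>\Lambda|a|\big)\le8nD^2/\Lambda$$

for every vector polynomial $a$ of degree at most $D$ on $\mathbb R^n$.

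Apply this for each $i$ to the derivative tensors $a=\nabla^j\tilde P$, $0\le j<D$, with the Frobenius norm. Outside a set of measure $8n^{5/2}D^3\rho$, we obtain $|\nabla^j\tilde P|\le\rho^{-j}|\tilde P|$ for all $j$. Taylor's formula then gives $|\tilde P(\omega+z)|\le e|\tilde P(\omega)|$ for $|z|\le\rho$.

Finally, $\mathbb B(\omega,\rho)\subset\tilde K$ for all $\omega\in(1-\rho)\tilde K$, and this set has measure at least $1-n\rho$. □

### 4.3. Steps from Good Points.

Put $r=15/\sqrt M\le1$. Call $\omega$ *good* if $\mathbb B(\omega,r)\subset\tilde K$ and $|P|\le13$ on the complex ball of radius $r$ about $\omega$. Near a good point the fitted coordinates are accurate, however thin $K$ may be.

**Lemma 4.3.** *If $\omega$ is good, there is a probability measure $\nu$ such that $Q(\omega_1,\cdot)\ge\nu/5$ whenever $|\omega_1-\omega|\le\sigma/(4nM)$.*

*Proof.* Cauchy's estimates give $\|DP\|\le26/r\le M$ and $\|D^2P\|\le208/r^2\le M$ on $\mathbb B(\omega,r/2)$. Put

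$$|\xi|_*=|DP(\omega)\xi|,\qquad E=\{\omega':|\omega'-\omega|_*\le\sigma\}.$$

By Lemma 4.1(b), $E\subset\mathbb B(\omega,M\sigma)\subset\mathbb B(\omega,r/2)$. Take any $\omega_1,\omega_2\in E$, and write $x=x(\omega_1)$ and $x'=x(\omega_2)$.

The matrix $\Xi^*=D\varphi(x)^{-1}\Theta$ satisfies $\|\Xi^*\|_F\le2\beta$, and direct substitution gives $J_xZ(\Xi^*)=W_x$. By (7) and Lemma 4.1(a), the value of (6) at $\Xi^*$ is at most 2. So the minimizer $\Xi$ is not replaced by zero, and by Lemma 4.1(b) it satisfies

$$\|J_xZ(\Xi)\Sigma^{1/2}\|\le M\,\|DP(\omega_1)J_xZ(\Xi)\Sigma^{1/2}\|_F\le2M^3 .$$

Consider the map

$$\omega'\mapsto J_x\chi_x(x(\omega'))=J_xZ(\Xi)\Sigma^{1/2}P(\omega').$$

At $\omega_1$ it vanishes and has derivative $I$. Its second derivative has norm at most $2M^4$ on $E$. Hence

$$|J_x\chi_x(x')-(\omega_2-\omega_1)|\le M^4|\omega_2-\omega_1|^2\le4M^6\sigma^2 .$$

Also $\|DP(\omega_1)-DP(\omega)\|\le M^2\sigma$. It follows that

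$$|DP(\omega_1)J_x\chi_x(x')|\le|\omega_2-\omega_1|_*+2M^3\sigma^2+4M^7\sigma^2\le|\omega_2-\omega_1|_*+\frac\sigma{4n}. \tag{8}$$

The same bound holds with the two points exchanged.

Let $E'$ be $E$ shrunk about $\omega$ by the factor $1-1/(2n)$. Suppose $\omega_1$ is as in the statement and $\omega_2\in E'$. Then the right side of (8) is at most $\sigma$. By (7), $\chi_x(x')\in E_x$ and $\chi_{x'}(x)\in E_{x'}$.

For $i=1,2$ we have $|DP(\omega_i)\xi|\ge(1-M^3\sigma)|\xi|_*$. Together with (2), (7) and $\det D\chi\ge(1-6\beta)^n$, this gives

$$\min\{p(x,x'),p(x',x)\}\ge0.9\,|\det J_{x'}|/\operatorname{vol}E .$$

In hidden coordinates, the transition density from $\omega_1$ is therefore at least $0.45/\operatorname{vol}E$ on $E'\subset\tilde K$. Since $\operatorname{vol}E'\ge\frac12\operatorname{vol}E$, we may take $\nu$ uniform on $E'$. □

### 4.4. Exploration or Mixing.

For a function $u$ on $K$ put

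$$e_u(x)=\int(u(x)-u(x'))^2\,Q(x,dx'),\qquad\mathcal E(u)=\tfrac12\int e_u\,d\pi=\langle u,(I-Q)u\rangle_\pi .$$

The next result is a weak Poincaré inequality in the spirit of [18], proved by comparing paths as in [4]. It holds for every list, including one which represents $K$ poorly.

**Theorem 4.4.** *There is an absolute constant $C_1\ge1$ with the following property. If $0<\theta\le1$ and $M\ge(s/\theta)^{C_1}$, then every measurable $u:K\to[0,1]$ satisfies*

$$\operatorname{Var}_\pi u\le M^{C_1}\mathcal E(u)+\theta+(s/\theta)^{C_1}\int_Hu^2\,d\pi. \tag{9}$$

*Proof.* Draw $Y$ from $\tilde\pi$, choose a uniformly random line through $Y$, and draw $Y'$ uniformly from its chord in $\tilde K$. This is one step of hit-and-run.

In a convex body of diameter $\mathcal D$ which contains a unit ball, hit-and-run has conductance at least $1/(Cn\mathcal D)$ [13]. By Cheeger's inequality [11], its spectral gap is at least a constant times the square of the conductance. Here $\mathcal D\le2n$, and so

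$$\operatorname{Var}_\pi u\le2\operatorname{Var}_{\tilde\pi}u\le C_0n^4\,\mathbb E\,(u(Y)-u(Y'))^2 \tag{10}$$

with $C_0$ absolute.

Given the line, $Y$ and $Y'$ are independent and uniform on the chord. So for each fixed $b\in[0,1]$, the law of $(1-b)Y+bY'$ is at most $2\tilde\pi\le4\pi$.

Let $\rho=\theta s^{-C}$ with $C$ large, and let $\ell=\lceil16nD^2/\rho\rceil$. Divide the segment $[Y,Y']$ equally by points $\omega_0=Y,\omega_1,\dots,\omega_\ell=Y'$. Let $\mathcal R$ be the event that both endpoints are $\rho$-regular and every $\omega_i$ is $r$-regular. By Lemma 4.2,

$$\Pr(\mathcal R\text{ fails})\le18n^3D^3\big(\rho+(\ell+1)r\big)\le\theta/(C_0n^4),$$

provided $C_1$ is large enough. We may also suppose $r\le\rho/2$ and $\ell\le M$.

Assume $\mathcal R$ holds and $Y$ is not novel. Let $a$ be the first index with $\omega_a$ novel, or $a=\ell$ if there is none. We claim that every point of $[\omega_0,\omega_a]$ is good.

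By convexity, each such point is the centre of a real ball of radius $\rho$ in $\tilde K$. To bound $P$, note that $|\tilde P(\omega_i)|\le2$ for $i<a$, and distinguish two cases.

*Case $a\le4D^2$.* The subsegment lies within $\rho/2$ of $Y$. Since $Y$ is $\rho$-regular, $|\tilde P|\le6$ on the complex $r$-neighbourhood of the subsegment.

*Case $a>4D^2$.* Fix a complex $z$ with $|z|\le r$, and let $S$ be the maximum of $|\tilde P(\omega+z)|$ over the subsegment. At $\omega_0,\dots,\omega_{a-1}$ this quantity is at most 6. Every point of the subsegment is within one grid spacing of one of these points. By Markov's inequality for polynomials, applied to real linear functionals of $\tilde P$, the change over one spacing is at most $2D^2S/a\le S/2$. Thus $S\le12$.

In both cases $|P|\le13$ by Lemma 4.1(c), which proves the claim. The same argument applies from the end $Y'$.

Now refine the grid into $\ell'=\ell\lceil8n^2M/\sigma\rceil\le M^C$ equal pieces. If consecutive fine points $\omega,\omega'$ are good, Lemma 4.3 gives

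$$(u(\omega)-u(\omega'))^2\le2\int\big[(u(\omega)-u)^2+(u(\omega')-u)^2\big]d\nu\le10\big(e_u(\omega)+e_u(\omega')\big).$$

On $\mathcal R$, either the whole segment is good, or each endpoint is novel or is joined to a novel $\omega_i$ by a good subsegment. In all cases $|u(Y)-u(Y')|$ is at most the sum of the absolute increments between consecutive good fine points, plus $2\max_i(u\mathbf 1_H)(\omega_i)$. By the Cauchy–Schwarz inequality,

$$(u(Y)-u(Y'))^2\le40\ell'\sum_{\text{fine }\omega}e_u(\omega)+8\sum_{i=0}^\ell(u^2\mathbf 1_H)(\omega_i)\qquad\text{on }\mathcal R .$$

Off $\mathcal R$ the left side is at most 1. Each grid point has law at most $4\pi$, so taking expectations and using (10) gives (9). □

The parameters can now be fixed. Put $\delta=10^{-4}s^{-2}$ and

$$\theta_1=\frac{\delta^2}3,\quad\eta=\theta_1\Big(\frac{\theta_1}s\Big)^{C_1},\quad\theta_2=\frac\eta{200},\quad M=\Big(\frac s{\theta_2}\Big)^{C_1},\quad T=\Big\lceil\frac{M^{C_1}}{\theta_2}\Big\rceil. \tag{11}$$

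**Corollary 1.** *(a) If $\pi(H)>\eta$, the walk started from $\pi$ meets $H$ within $T$ steps with probability at least $0.9$.*

*(b) If $\pi(H)\le\eta$, then $\|Q^Tu_0-\int u_0\,d\pi\|_{L^1(\pi)}\le\delta$ for every measurable $u_0:K\to[0,1]$. Here $Q^T$ is the $T$th power of $Q$.*

*Proof.* For (a), let $u(x)$ be the probability that the walk from $x$ avoids $H$ at times $0,\dots,T$. Then $u=Q_H^T1$, where the operator $Q_H=\mathbf 1_{K\setminus H}\,Q\,\mathbf 1_{K\setminus H}$ is self-adjoint with spectrum in $[0,1]$. Since $u$ vanishes on $H$,

$$\mathcal E(u)=\langle u,(I-Q_H)u\rangle_\pi\le\max_{0\le b\le1}b^{2T}(1-b)\le1/T.$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}_\pi u\ge\pi(H)\int u^2d\pi$. Applying (9) with $\theta=\theta_2$ yields $\eta\int u^2d\pi\le2\theta_2$. Hence $\int u\,d\pi\le0.1$.

For (b), the function $u=Q^Tu_0$ likewise has $\mathcal E(u)\le1/T$. Applying (9) with $\theta=\theta_1$ gives $\operatorname{Var}_\pi u\le\theta_2+2\theta_1\le\delta^2$. □

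Part (a) stops errors from compounding between levels. It allows a sampler with error $0.1$ to detect a novel set whose measure is far smaller than that error.

### 4.5. Convergence of the Sub-algorithm.

**Theorem 4.5.** *Let $F$ be in standard form. There is an absolute constant $C_2$ with the following property. If Algorithm 3 is applied to a measurable $\tilde F$ with*

$$|\tilde F-F|\le\zeta:=(\tau/s)^{C_2n}\quad\text{on }X,$$

*then with probability at least $0.98$ it returns a point $x$ with $F(x)\le F^*+\tau+2\zeta$.*

*Proof.* First suppose $\tilde F=F$. Each threshold $t_j$ is a value at an evaluated point. We show that some $t_j\le F^*+\tau$ with probability at least $0.99$.

Let $\pi_j$ be uniform on $K_j$. Condition on all stages before stage $j$, so that calls to sampler $j$ are independent with some law $\mu_j$. Suppose that all thresholds so far exceed $F^*+\tau$, and that

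$$\|\mu_j-\pi_j\|_{TV}\le j/(20s)\le0.1. \tag{12}$$

This holds for $j=0$.

While $\pi_j(H)>\eta$, each trial adds a point with probability at least $0.8$, by Corollary 1(a) and (12). So step 1 ends with $\pi_j(H)\le\eta$, except with probability $(9s^2+1)0.2^R$.

By Hoeffding's inequality, except with probability $2e^{-R/50}$ the median satisfies $\mu_j(F\le t_{j+1})\ge0.4$ and $\mu_j(F<t_{j+1})\le0.6$. If $t_{j+1}\le F^*+\tau$ we are done. Otherwise the set $\{F=t_{j+1}\}$ is null by (4), and so

$$0.3\le\pi_j(K_{j+1})\le0.7. \tag{13}$$

Suppose neither exception occurs. Consider step 3 with its starting point drawn from $\pi_j$ instead of $\mu_j$. Let $u_i$ be the density, relative to $\pi_j$, of the position after $i$ blocks on the event that the sampler has not stopped earlier. By reversibility,

$$u_0=1,\qquad u_{i+1}=Q_j^T(u_i\mathbf 1_{K_j\setminus K_{j+1}}),$$

so $0\le u_i\le1$. By Corollary 1(b), $u_i$ is within $\delta$ in $L^1$ of its mean $a_i$. Hence $a_{i+1}\le0.7a_i+\delta$, and the probability of using $\hat x_{j+1}$ is $a_{R+1}\le0.7^R+4\delta$.

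The rest of the output law has density $\sum_{i\le R}u_i\mathbf 1_{K_{j+1}}$. The whole output law is therefore within total mass

$$(R+5)\delta+0.7^R\le1/(20s)$$

of a multiple of $\pi_{j+1}$. Its total variation distance from $\pi_{j+1}$ obeys the same bound. Restoring the starting law $\mu_j$ adds at most $j/(20s)$, which proves (12) for $j+1$.

The exceptions have total probability below $0.01$ over all $2s$ stages. If none occurs and every threshold exceeds $F^*+\tau$, then (13) gives

$$\operatorname{vol}K_{2s}/\operatorname{vol}X\le0.7^{2s}<2^{-s}\le\tau^n/2.$$

This contradicts (3).

For general $\tilde F$, run the algorithm on $F$ and on $\tilde F$ with the same random numbers. In the run on $F$, each newly generated point has conditional density at most $2(2/(\sigma\tau))^n/\operatorname{vol}X$, by (5). By (4), the probability that some new value falls within $2\zeta$ of an earlier value exceeding $F^*+\tau$ is at most

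$$s^C\,\big(2/(\sigma\tau)\big)^n\,n\zeta/\tau.$$

Since $1/\sigma\le s^C$, this is at most $0.01$ when $C_2$ is large enough.

Outside this event, the two runs make the same comparisons with the same outcomes until a point with $F\le F^*+\tau$ has been evaluated. The point with least $\tilde F$ value then has $F\le F^*+\tau+2\zeta$. □

### 4.6. The Main Convergence Result.

An *operation* means a real arithmetic operation, a comparison, a square root, or a draw of a uniform or Gaussian random number.

**Theorem 4.6.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le\Gamma$ and $0<\alpha<1$, and put*

$$L=\log_2\frac{2n\kappa\Gamma^2}{\alpha\gamma\epsilon}.$$

*With probability at least $1-\alpha$, Algorithm 1, implemented as in Section 5, ends at a point $z\in\Omega$ with $f(z)\le f^*+\epsilon$. It uses at most $\kappa^6(nL)^{Cd}$ function evaluations and operations, where $C$ is an absolute constant. The objective is evaluated only at strictly feasible points.*

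*Proof.* Use Proposition 1 with $k=\lceil Cn^2\log_2(n/\tau)\rceil$. Each entry of $V$ is a multiple of a product of at most $d$ powers $x_i^j$ with $j\le k$, so $N\le(nk+1)^d$. Since $d\le n$, a large enough $C$ gives

$$2^{-k}\le\zeta=(\tau/s)^{C_2n}.$$

We may suppose $4\zeta\le\tau$. As $\log(1/\tau)=O(L)$, we have $s\le(nL)^{Cd}$.

By Theorem 4.5 and Proposition 3 below, each run of Algorithm 3 minimizes $\tilde F$ to within $\tau+4\zeta\le2\tau$ with probability above $1/2$. So with probability at least $1-\alpha$, every $m$ satisfies

$$B(z_m)\le\min_{\mathbb B(z_{m-1},h)}B+t_*\epsilon/4. \tag{14}$$

Choose $x_0\in\Omega$ with $f(x_0)\le f^*+\epsilon/4$. With $b=\epsilon/(8\Gamma)$, define $\bar x$ by

$$\Phi(\bar x)=(1-b)\Phi(x_0)+b\,\Phi(z_0).$$

Convexity gives $c(\bar x)\le-w$, and so $B(\bar x)=f(\bar x)\le f^*+\epsilon/2$.

The curve $t\mapsto\Phi^{-1}\big((1-t)\Phi(z_{m-1})+t\Phi(\bar x)\big)$ lies in $\Omega$ and has speed at most $2\kappa^2$. At $t=t_*$ it is therefore in $\mathbb B(z_{m-1},h)$. Since $B$ is convex along this curve, (14) gives

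$$B(z_m)-B(\bar x)\le(1-t_*)\big(B(z_{m-1})-B(\bar x)\big)+t_*\epsilon/4 .$$

Similar outer iterations are used in [3, 5]. The initial gap is at most $2\Gamma$, so after $m_{\max}$ iterations the gap is at most $\epsilon/2$. Hence the final point satisfies $f(z)\le B(z)\le f^*+\epsilon$.

Finally, $m_{\max}=O(\kappa^6n^5L)$. Each iteration makes $O(L)$ runs of Algorithm 3, and each run costs $s^C$ by Proposition 3. □

## 5. Implementation.

Almost all of Algorithm 3 is finite linear algebra. Minimizing (6) is a linear least squares problem. Sampling $E_x$ needs a Cholesky factorization, and the acceptance ratio needs determinants. The one exception is the inversion of $\chi_x$, which can be done approximately.

**Proposition 3.** *Algorithm 3 can be implemented with $s^C$ operations and evaluations of $\tilde F$, $v$ and $Dv$, while changing its output law by at most $0.01$ in total variation.*

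*Proof.* Let $\varsigma=\sigma\tau s^{-C}$ with $C$ large. The iteration

$$x'\leftarrow x'+\xi-\chi_x(x'),$$

started at $x$, contracts by the factor $6\beta$. So $O(\log(1/\varsigma))$ iterations locate $\chi_x^{-1}(\xi)$ to within $\varsigma^2$. Add an independent uniform vector from $\mathbb B(0,\varsigma)$ to the result, and use this as the proposal $x'$. Reject it if $p(x,x')=0$.

The law of this proposal is within $n\varsigma$, in total variation, of the law of the exact preimage plus the same noise. It remains to bound the effect of the noise.

The map $\chi_x$ is 2-Lipschitz, and $\log\det D\chi_x$ is 1-Lipschitz. By (5), if $\chi_x(x')\in(1-4\varsigma/(\sigma\tau))E_x$ and $|z|\le\varsigma$, then

$$p(x,x'+z)\ge e^{-\varsigma}p(x,x').$$

Hence a shift by $z$ changes the exact proposal law by at most $4n\varsigma/(\sigma\tau)+\varsigma$.

The total error in one proposal is therefore at most $6n\varsigma/(\sigma\tau)$. The number of proposals is at most a fixed power of $s$, so a large enough $C$ makes the sum of these errors at most $0.01$. □

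For the monomials of Proposition 1, $v$ and $Dv$ can themselves be evaluated in $s^C$ operations. The parameters in (11) were chosen to simplify the proof and are far too conservative for practical use. No numerical results are claimed, and bit complexity has not been analysed.

## 6. Conclusion.

A bounded convex program with a known Slater point remains solvable in randomized polynomial time, in real arithmetic, after an unknown well conditioned polynomial change of variables of fixed degree. The same holds for analytic twists whose terms involve a fixed number of variables. Only function values are needed, and the convex functions may be nonsmooth and arbitrarily ill conditioned. The bound is polynomial in the conditioning $\kappa$ of the twist. Whether it can be made polynomial in $\log\kappa$ is not settled here.
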